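# Limits of the Equivalence between the Two-Process Model and a Mutual Inhibition Model of Sleep

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathematical models are used to explain why the number of daily sleep episodes varies with age and species. Skeldon, Dijk and Derks showed that the neuronal model of Phillips and Robinson (the PR model) reduces to the two-process model when the neurons are infinitely fast and fire according to a hard switch. They traced changes of sleep pattern to grazing bifurcations.

Here we show that this reduction cannot be strengthened to an equivalence of the long-term dynamics. Just beyond any orientation-preserving grazing bifurcation, a PR model with a Lipschitz firing function that is close enough to its slow limit has periodic solutions of every period in days. Its entropy has a lower bound that tends to $\log 2$ per day at the bifurcation.

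The constant $\log 2$ is optimal for entropy at fixed resolution. At the transition from one to two daily sleeps, with the published two-process parameters, we compute this entropy exactly for a set of time constants of density one at the bifurcation. For the same time constants the two-process model has a single, globally attracting cycle.

The lower bound also applies to the published sigmoidal firing function where sleep disappears, for homeostatic time constants of at least 15 hours. There the models differ even for infinitely fast neurons. At parameter distance $r$ from the transition, wake episodes have length of order $\log\log(1/r)$ in the PR model and at least of order $\log(1/r)$ in the two-process model.

## 1 Background

Adult humans usually sleep once a day, whereas infants and many other mammals sleep several times. In the two-process model [1, 2] such patterns arise from a homeostatic pressure that moves between two circadian thresholds. In the PR model [3] they arise from mutual inhibition between sleep-promoting and wake-promoting neurons. Varying two parameters of the PR model accounts for the sleep of many species [4].

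Skeldon, Dijk and Derks [5] proved that the slow dynamics of the PR model with a hard switch is a two-process model. Using the one-dimensional map of [6], they explained the addition of sleep episodes by grazing bifurcations. Their simulations suggested that a smooth firing function and finite neuronal time constants alter this picture only slightly.

Later work has described the gaps and bifurcations of the two-process map [7, 8] and its Lyapunov exponents [9]. Maps have also been computed for related neuronal models [10], and canards have been found in a model of REM sleep [11]. We know of no theorem comparing the long-term dynamics of the PR and two-process models.

Chaos caused by canards is well known in forced relaxation oscillators [12, 13] and other slow-fast systems [14, 15]. The closest results to ours are those of Bonet and Seara [16] and Kristiansen [17], who obtain chaos from hysteretic regularisations of a grazing-sliding bifurcation. Jeffrey and Webber [18] observed that filling the gap in a discontinuous map creates hidden unstable orbits. We use that idea, together with the covering arguments of [19] in a multidimensional form that goes back to [20, 21].

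Here we determine how much dynamics the reduction loses at grazing. First, we prove an entropy bound with a universal constant. It holds however the steepness of the firing function is related to the speed of the neurons. Second, we show that the constant is optimal by analysing both models at the monophasic to biphasic transition of [5]. Third, we show that the published sigmoid changes the scaling of wake durations in a way that no Hölder continuous refitting of the two-process parameters can repair. The proofs are in the appendices.

## 2 Sleep models

### 2.1 The two-process model

Time is measured in hours, and the circadian process is $C(t)=\cos\omega t$ with $\omega=2\pi/24$. The homeostatic pressure satisfies

$$\chi_w\dot H=\mu-H\quad\text{(wake)},\qquad \chi_s\dot H=-H\quad\text{(sleep)}.\tag{1}$$

Sleep starts when $H$ reaches $H^+(t)=H_0^++aC(t)$ and ends when $H$ reaches $H^-(t)=H_0^-+aC(t)$, where $H_0^-<H_0^+$. Unless stated otherwise, $\chi_w=\chi_s=\chi$.

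### 2.2 The PR model

The potentials $V_v$ and $V_m$ of the sleep-promoting and wake-promoting populations obey

$$
\begin{aligned}
\tau\dot V_v&=-V_v-\nu_{vm}Q(V_m)+D,\qquad D=H-aC(t)-A_v,\\
\tau\dot V_m&=-V_m-\nu_{mv}Q(V_v)+A_m,\\
\chi\dot H&=-H+\bar\mu Q(V_m).
\end{aligned}\tag{2}
$$

We consider two limits, both written $\epsilon\to0$.

- **The switch limit.** The firing functions $Q=Q_\sigma$ are Lipschitz and non-decreasing, with values in $[0,Q_S]$. As $\sigma\to0$ they converge pointwise to $0$ below $\theta_S$ and to $Q_S$ above it. We assume $A_m-\nu_{mv}Q_S<\theta_S<A_m$ and put $\epsilon=\max(\tau,\sigma)$.
- **The sigmoid limit.** The firing function is the published one, $Q(V)=100/(1+e^{(10-V)/3})$. The other parameters are those in Appendix A, and $\epsilon=\tau$.

Let $g(v)$ be the limit of $\nu_{vm}Q(A_m-\nu_{mv}Q(v))$, and put $\Phi(v)=v+g(v)$. For fixed $D$ the neuronal equilibria satisfy $\Phi(V_v)=D$. The function $\Phi$ increases to a value $D^+$ on $v<v^+$, and increases from a value $D^-<D^+$ on $v>v^-$.

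In the switch limit $v^\pm=\theta_S$, $D^-=\theta_S$ and $D^+=\theta_S+\nu_{vm}Q_S$. In the sigmoid limit $v^+<v^-$, and $\Phi$ decreases between these points.

The inverses of the two increasing branches are the wake state $v_w(D)$, for $D\le D^+$, and the sleep state $v_s(D)$, for $D\ge D^-$. The *slow model* is

$$\chi\dot H=m_j(D)-H,\qquad m_j(D)=k\,(D-v_j(D)),\qquad k=\bar\mu/\nu_{vm}.\tag{3}$$

It switches from $j=w$ to $j=s$ when $D$ reaches $D^+$, and back when $D$ reaches $D^-$. A switch is *transversal* if the left derivative of $D$ is non-zero there.

In the switch limit, (3) is the two-process model with $\mu=\bar\mu Q_S$ and $H_0^\pm=D^\pm+A_v$. This is the correspondence found in [5].

## 3 Comparison of the models near a grazing bifurcation

We compare the models through the variable that they share. The *record* of a solution is the sequence $H(0),H(24),H(48),\dots$. Solutions of (2) are started in a compact box $K$, given by $-1\le H\le \bar\mu\sup Q+1$ and a large bound on the potentials. This box is forward invariant and every solution enters it.

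Let $s(n,\delta)$ be the largest number of records that pairwise differ by more than $\delta$ in one of their first $n$ entries. The *entropy at resolution $\delta$* is

$$\mathcal E_\delta=\limsup_{n\to\infty}\frac1n\log s(n,\delta).$$

It is a lower bound for the topological entropy of the 24-hour map. We always fix $\delta$ before letting $\epsilon\to0$, so the differences being counted do not vanish in the limit.

Let $\chi$ and $A_v$ depend continuously on a small parameter $r\ge0$. In this section $C$ may be any smooth function of period 24. We say that the slow model has an *orientation-preserving grazing bifurcation* at $r=0$ if the following conditions hold.

**(G1)** At $r=0$ there is a 24-hour periodic function $H_*$ that follows the slow model with only transversal switches (possibly none), with one exception. At one time $t_g\in(0,24)$ it touches $D=D^+$ during wake and does not switch. It is awake with $D<D^+$ on $(t_g,24]$. Put $h_*=H_*(0)$.

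**(G2)** A continuous function $c=c(r)$, with $c(0)=h_*$, divides the solutions that start awake with $H(0)=h$ near $h_*$.

- For $h<c$, all switches in $[0,24]$ are transversal and $H(24)=L_r(h)$. The map $L_r$ is strictly increasing and is continuous in $(h,r)$ up to $h=c$, with $L_0(h_*)=h_*$.
- For $h>c$, there is an additional switch to sleep, at a time that tends to $t_g$ as $(h,r)\to(h_*,0)$. This switch and the earlier ones are transversal.

**(G3)** $L_r(c)>c$ for $r>0$.

Thus a daily cycle is lost by touching the threshold for an extra sleep episode.

For $N\ge2$, let $\beta_N\in(1,2)$ solve

$$\beta^{-1}+\beta^{-2}+\dots+\beta^{-N}=1.$$

Then $\beta_2$ is the golden ratio and $\beta_N$ increases to $2$.

**Theorem 1.** *Suppose that (G1)–(G3) hold in either limit, and let $N\ge2$. For every sufficiently small $r>0$ there are $\delta,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$, the PR model satisfies*

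$$\mathcal E_\delta\ge\log\beta_N$$

*and has a periodic solution of least period $n$ days for every $n\ge1$.*

The mechanism is as follows. In the slow model an extra sleep is either taken in full or not taken, so the daily map jumps at $c$. The PR model depends continuously on its initial data, so it must also produce every intermediate reduction of $H$. For each $j\le N$, one such reduction brings the solution back near $c$ after exactly $j$ days. The value of $j$ can be chosen afresh at each return. The proof, in Appendices B and C, does not require the intermediate solutions to be computed.

## 4 Two transitions re-examined

### 4.1 From one to two daily sleep episodes

We take the values used in [5],

$$H_0^-=14.5,\qquad H_0^+=15.5,\qquad a=2.9,\qquad \mu=21.35,\tag{4}$$

and reduce $\chi$.

**Theorem 2.** *For the parameters (4), a monophasic cycle has an orientation-preserving grazing bifurcation at some $\chi_*\in(19,20)$, with $r=\chi_*-\chi$. There is an open set $X\subset(19,\chi_*)$, whose proportion of $(\chi_*-s,\chi_*)$ tends to one as $s\to0$, such that the following hold for every $\chi\in X$.*

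*(a) Every solution of the two-process model converges to the same cycle, up to a shift by whole days. The cycle lasts $p=p(\chi)\ge3$ days, with two sleep episodes on one day and one on each of the others. For this model $\mathcal E_\delta=0$ for all $\delta>0$.*

*(b) For every sufficiently small $\delta>0$ there is $\epsilon_0>0$ such that, in the switch limit with $\epsilon<\epsilon_0$, the PR model has periodic solutions of every least period in days, and*

$$\mathcal E_\delta=\log\beta_{p-1}.$$

*Moreover $p\to\infty$ as $\chi\to\chi_*$, and every sufficiently large $p$ occurs on an interval of values of $\chi$.*

The cycles in (a) are the patterns $\{1,\dots,1,2\}$ of the adding sequence described in [5]. Their period alone determines the entropy that the reduction removes. Since $\beta_{p-1}<2$, the bound in Theorem 1 cannot be raised to $\log2$ or beyond. The proof is in Appendix D.

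### 4.2 The disappearance of sleep

The second parameter varied in [4, 5] is $A_v$. As it increases, sleep becomes rare and then stops. This transition can be treated with the published sigmoid itself.

**Theorem 3.** *In the sigmoid limit, fix $\chi\ge15$. There are numbers $A_*$ and $\kappa>1$ such that the following hold, with $r=A_*-A_v$.*

*(a) Conditions (G1)–(G3) are satisfied, so Theorem 1 applies.*

*(b) For small $r>0$, every solution of the slow model alternates between sleep and wake indefinitely. After a transient, each wake episode lasts*

$$(1+o(1))\,\frac{\log\log(1/r)}{\log\kappa}\ \text{ days},\qquad r\to0.\tag{5}$$

*(c) No family of two-process models whose parameters are Hölder continuous in $r$ up to $r=0$ reproduces (5) to within a constant factor. This remains true if $\chi_s\ne\chi_w$ is allowed.*

The proof is in Appendix E. The law (5) arises because grazing in the sigmoid model takes place at a folded saddle, where the daily map obeys a power law of the kind familiar from [22]. In the two-process model the corresponding branch of the map has a non-zero slope.

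The theorems do not say how small $\epsilon$ must be. The following example, proved in Appendix F, shows that the physiological neuronal time constant of 10 seconds can be small enough.

**Proposition 4.** *Take the switch parameters of Appendix A, with $\chi=45$, $A_v=21.6$ and $0<\tau\le10$ seconds. Let $Q$ be any Lipschitz non-decreasing function that equals the hard switch for $|V-\theta_S|\ge0.01$. Then (2) has periodic solutions of every least period in days, and $\mathcal E_\delta\ge\log\beta_2$ for $\delta<0.01$.*

## 5 Discussion

The reduction in [5] makes two idealisations: the neurons respond instantly, and their firing function is a step. Over finite times with transversal switches, the PR model does converge to its slow model (Appendix B). Near grazing, each idealisation removes something that affects long-term behaviour.

Instant switching removes infinitely many periodic solutions. In the setting of Theorem 2, the entropy that is lost does not decrease at all as the separation of timescales improves. Replacing the sigmoid by a step changes the rate at which sleep disappears, and this affects every solution of the slow model.

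These results have limits. We have not shown that the chaotic sets attract, so they are consistent with the regular patterns seen in simulations. The exact value in Theorem 2 concerns fixed resolution, and for the full topological entropy we have only the lower bound. For the published sigmoid we have not shown that $\tau=10$ seconds is small enough, and we have not checked (G1)–(G3) at its monophasic to biphasic transition. Both questions could be approached by validated numerical integration.

## Appendix A. Parameter values

| Sigmoid limit | Switch limit |
|---|---|
| $\nu_{vm}=2.1$ | $\nu_{vm}Q_S=1$ |
| $\nu_{mv}=1.8$ | $\nu_{mv}Q_S=8.73$ |
| $\bar\mu=4.4$ | $\bar\mu Q_S=21.35$ |
| $A_m=1.3$ | $A_m=1.5$, $\theta_S=1.45$ |
| $a=2.9$ | $a=2.9$ |

The values and units are those of [5], with $\nu_{vh}=1$ and $a=\nu_{vc}$. The switch column is rounded so that $A_v=13.05$ gives exactly (4). For the sigmoid, $D^+\approx2.46$ and $D^-\approx1.45$ [5].

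## Appendix B. PR to slow model comparison

Extend $m_w$ and $m_s$ by constants beyond $D^+$ and $D^-$ respectively. Both are then continuous and non-increasing, and $\sup m_s<\inf m_w$. A *wake solution* means a solution of (3) with $j=w$ and no switching.

We use two facts repeatedly.

- If $\chi\dot H\le m_w(D)-H$ and $\tilde H$ is a wake solution, then $(H-\tilde H)_+$ decays at least as fast as $e^{-t/\chi}$. This gives comparison, forward uniqueness and continuous dependence.
- Distinct wake solutions cannot merge where $D<D^+$, because $m_w$ is smooth there.

Write $V=V_v$ and $Y=\nu_{vm}Q(V_m)$, so that

$$\tau\dot V=D-V-Y,\qquad \chi\dot H=kY-H.\tag{6}$$

Take solutions starting in $K$, with $\epsilon_n\to0$ and convergent values of $(\chi,A_v)$. Along a subsequence, $H_n\to H$ locally uniformly and $Y_n\to Y$ weakly-$*$. The second equation of (6) holds in the limit, and $V_n\to D-Y$ weakly-$*$.

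We call the sequence *awake* on an open interval if $D<D^+$ there and $(V_n,Y_n)\to(v_w(D),D-v_w(D))$ locally uniformly. *Asleep* is defined in the same way.

Define the *traps*

$$
\begin{aligned}
W(v,y)&=\{V\le v,\ Y\ge y\},&&v<v^-,\ y<g(v),\\
S(v,y)&=\{V\ge v,\ Y\le y\},&&v>v^+,\ y>g(v).
\end{aligned}
$$

For large $n$, a solution cannot leave $W(v,y)$ while $D_n<v+y$. On the side $V=v$, equation (6) gives $\dot V<0$. On the side $Y=y$, the inequality $y<g(v)$ gives $V_m<A_m-\nu_{mv}Q(v)$, so $\dot V_m>0$. Likewise, a solution cannot leave $S(v,y)$ while $D_n>v+y$.

For $D<D^+$, the wake state lies in the interior of a trap with $D<v+y$. It suffices to choose $v_w(D)<v<v^+$ and $D-v<y<g(v)$.

**Lemma 5.** *The following statements hold for $t>0$, as do their counterparts with sleep and wake exchanged.*

*(a) $kY\le m_w(D)$ almost everywhere, and the sequence is awake wherever $D<D^-$.*

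*(b) If the solutions lie in $W(v,y)$ at a time $t_0\ge0$ with $D(t_0)<v+y$, then the sequence is awake after $t_0$ until $D$ next reaches $D^+$.*

*(c) If $kY=m_w(D)$ almost everywhere on an open interval where $D<D^+$, then a subsequence is awake there.*

*(d) If the sequence is awake just before $t_1$, and $D(t_1)=D^+$ with $\dot D(t_1-)>0$, then it is asleep just after $t_1$.*

*Proof.* As in [23], let $\overline v(t)$ and $\underline v(t)$ be the upper and lower limits of $V_n(s)$ as $n\to\infty$ and $s\to t$.

If $u>\overline v(t)$ is a continuity point of $g$, then $V_n\le u$ near $t$ for large $n$. Variation of constants in the $V_m$ equation gives $Y_n\ge g(u)-o(1)$ near $t$. The $V$ equation then gives $\overline v\le D-g(u)$. Letting $u\downarrow\overline v$, and arguing symmetrically, we obtain

$$\Phi(\overline v+)\le D\le\Phi(\underline v-),\qquad g(\overline v+)\le\liminf Y_n\le\limsup Y_n\le g(\underline v-).\tag{7}$$

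The limits of $Y_n$ are taken in the same sense.

(a) By (7), $\underline v\ge v_w(\min(D,D^+))$, so $\limsup kY_n\le m_w(D)$. If $D<D^-$, then (7) also gives $\overline v\le v_w(D)$, and the sequence is awake.

(b) For a short time after $t_0$ we have $\overline v\le v$ and $D<v+y<\Phi(v)$. Among $u\le v$, the inequality $\Phi(u)\le D$ holds only for $u\le v_w(D)$. So the sequence is awake by (7). Near any later time with $D<D^+$, a new trap around the wake state continues the argument.

(c) The pointwise upper bound in (a) and weak convergence imply $kY_n\to m_w(D)$ in $L^1$. By variation of constants, $V_n\to v_w(D)$ in $L^1$. A subsequence converges almost everywhere, and (b) applies from almost every time.

(d) Put $y^+=D^+-v^+$. Choose $\gamma>0$ so small that $2k\gamma<\chi\dot D(t_1-)$ and $\Phi(v^++\gamma)<D^+$. Starting shortly before $t_1$, let $s_n$ be the first time at which $V_n=v^++\gamma$. Since the sequence is awake, $\liminf s_n\ge t_1$.

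Suppose that $s_n-t_1$ stays above a positive constant along a subsequence. Then $Y\ge D-v^+-\gamma\ge y^+-2\gamma$ just after $t_1$, so $D$ continues to increase. By (a), $V_n\to v_s(D)>v^++\gamma$ there, which is a contradiction. Hence $s_n\to t_1$.

At $s_n$ we have $\dot V_n\ge0$, so $Y_n\le y^+-\gamma+o(1)$. For small $\gamma'>0$, put

$$v=v^++\gamma-2\gamma',\qquad y=y^+-\gamma+\gamma'.$$

Then $\Phi(v)<v+y=D^+-\gamma'$, so $S(v,y)$ is a trap. It contains the solution at time $s_n$ and cannot be left for a fixed time afterwards. The sleep version of (b) completes the proof. ∎

In particular, solutions that start in a trap as in (b) converge to the solution of the slow model for as long as its switches are transversal. Since the sequence was arbitrary, the convergence is uniform over the initial potentials in the trap.

## Appendix C. The entropy bound

We prove Theorem 1. Fix a trap $W=W(v,y)$ around the wake state of $H_*$ at $t=0$, with $D<v+y$ there. Restricted to $K$, it is a rectangle in the $(V_v,V_m)$-plane.

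**Step 1: return to the trap.** *There is $\rho>0$ such that, for $r,\epsilon\le\rho$, any solution that starts in $W$ with $|H(0)-h_*|\le\rho$ and has $H(24)\ge h_*-\rho$ lies in $W$ at $t=24$.*

Otherwise take counterexamples with $\rho\to0$ and pass to a limit $H$. By Lemma 5, $H=H_*$ on $[0,t_g]$ and $H\le H_*$ on $[t_g,24]$. A strict inequality at any time would give $H(24)<h_*$, by comparison with the wake solution from that point.

Thus $H=H_*$ throughout, and $kY=m_w(D)$ on $(t_g,24)$. By Lemma 5(c) and (b), a subsequence is awake near $t=24$ and so lies in $W$. This is a contradiction.

**Step 2: the effect of an extra sleep.** Let $h>c$, with $(h,r)$ close to $(h_*,0)$. Any limit of solutions starting in $W\times\{h\}$ falls asleep near $t_g$ and remains asleep for a fixed positive time. It then lies a fixed distance below $H_*$.

By Lemma 5(a) and comparison, $H(24)$ also lies a fixed distance below $h_*$. After reducing $\rho$, we have $H(24)<h_*-\rho$ whenever $r\le\rho$ and $c<h\le h_*+\rho$.

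**Step 3: the intervals.** By (G2) and (G3), for small $r>0$ the points $c_j=L_r^{-j}(c)$ exist for $0\le j<N$. They satisfy $c_0>c_1>\dots>c_{N-1}$ and tend to $h_*$ as $r\to0$. Fix $r$ so that they lie in $(h_*-\rho,h_*+\rho)$.

Let $I_0=[c-b,c+b]$, where $L_r(c-b)>c+b$. For $1\le j<N$, let $I_j$ be a slight enlargement of $L_r^{-1}(I_{j-1})$. For small $b$ these closed intervals are disjoint and lie in $(h_*-\rho,h_*+\rho)$.

By Appendix B and Step 2, the 24-hour map has the following properties for small $\epsilon$ and all initial potentials in $W$.

- For $j\ge1$, the left end of $I_j$ is sent strictly below $I_{j-1}$, and the right end strictly above it.
- The left end of $I_0$ is sent strictly above all the intervals, and the right end strictly below them all.

**Step 4: periodic solutions.** Allow the transitions $j\to j-1$ for $j\ge1$, and $0\to j$ for every $j$. Let $(j_i)_{i\in\mathbb Z/n}$ be an allowed cyclic word. Write the 24-hour map as $(\Pi_z,\Pi_H)$, where $z=(V_v,V_m)$.

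Define a continuous self-map of $\prod_i(W\times I_{j_i})$ by

$$
\begin{aligned}
z_{i+1}'&=\operatorname{proj}_W\Pi_z(z_i,h_i),\\
h_i'&=\operatorname{proj}_{I_{j_i}}\bigl[h_i-s_i(\Pi_H(z_i,h_i)-h_{i+1})\bigr].
\end{aligned}
$$

Here $\operatorname{proj}$ is the nearest-point projection, and $s_i=-1$ if $j_i=0$ and $s_i=1$ otherwise. Brouwer's theorem gives a fixed point.

By Step 3, an endpoint $h_i$ is moved strictly inwards. So at the fixed point every $h_i$ is interior, and $\Pi_H(z_i,h_i)=h_{i+1}$. By Step 1, $\Pi_z(z_i,h_i)\in W$, so the other projection is inactive too. The fixed point is therefore a periodic orbit with the prescribed word.

The word $0$ and the words $0\cdots01$ give every least period. The transition graph has exactly one first-return loop at $0$ of each length $1,\dots,N$, so the number of cyclic words grows like $\beta_N^n$. Distinct words give records that differ by more than $\delta$, provided $\delta$ is smaller than the gaps between the intervals. ∎

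## Appendix D. The monophasic to biphasic transition

We prove Theorem 2. Throughout, $19\le\chi\le20$. All the decimals below are values of elementary functions.

### D.1 The daily map

Put $x=H-aC$ and $f(t)=a(\cos\omega t-\omega\chi\sin\omega t)$. Then

$$\chi\dot x=\mu-x-f\quad\text{(wake)},\qquad \chi\dot x=-x-f\quad\text{(sleep)}.$$

The sinusoid $f$ has amplitude less than $15.46$ and its minimum in $(6,7)$. It is affine in $\chi$, with the following values.

| $t$ | 0 | 3 | 5 | 8.5 | 10 | 12 | 14 | 14.7 |
|---|---|---|---|---|---|---|---|---|
| $\chi=19$ | 2.9 | −8.15 | −13.18 | −13.21 | −9.72 | −2.9 | 4.70 | 7.16 |
| $\chi=20$ | 2.9 | −8.69 | −13.92 | −13.81 | −10.10 | −2.9 | 5.08 | 7.66 |

Give each point $(t,H)$ the *label*

$$\ell=\mu-(\mu-H)e^{(t-24)/\chi},$$

which is the value at $t=24$ of the wake solution through it. Let $\ell^\pm(t)$ be the labels on the two thresholds. Their derivatives have the signs of $f-5.85$ and $f-6.85$ respectively.

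These two functions cross zero upwards at times $14<t_g<t_b<14.7$. Put $h^+=\ell^+(t_g)$ and $h^-=\ell^-(t_b)$. Then

$$h^-\ge\mu-(\mu-H^-(14))e^{-9.3/20}>15.4,\qquad h^+\le\ell^+(14)<16.42.$$

Since $\ell^\pm(24)\ge17.4$, the values $h^-<h^+$ are the minima of $\ell^-$ and $\ell^+$ on $[0,24]$.

Start awake with $H(0)=h\in J=[15.4,16.5]$. The wake solution has $x(3)<15.2$ and $x(5)>15.9$. Sleep therefore starts transversally at a time $t_0\in(3,5)$.

Because $f>-15.5$, sleep solutions cross the upper threshold only downwards. Hence $x\le15.5$ during sleep, and

$$H^+(3)e^{(3-t)/\chi}\le H(t)\le H^+(5)e^{(5-t)/\chi}.$$

These bounds give $x(5)>15.04$, $x(10)>14.6$ and $x(12)<14.4$ for the sleep solution.

On $[5,8.5]$ we have $\dot x\ge-2.5/19$, so $x>14.5$ there. On $[3,5]$ and $[8.5,12]$ we have $f>-14.5$, so the lower threshold can be crossed only downwards. Sleep therefore ends transversally at a time $t_1\in(10,12)$.

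Define $L(h)=\ell^-(t_1)$, which is analytic in $(h,\chi)$. Differentiating the two switching conditions gives

$$L'(h)=e^{-24/\chi}\,\frac{15.5+f(t_0)}{5.85-f(t_0)}\cdot\frac{6.85-f(t_1)}{14.5+f(t_1)}.$$

Since $-14<f(t_0)<-8$ and $-10.2<f(t_1)<0$, we have $0<L'<0.65$ on $J$.

A second sleep occurs before $t=24$ exactly when $L(h)\ge h^+$. Put $\zeta(\chi)=L(h^+)-h^+$. Evaluating the wake and sleep solutions from $h=h^+$ gives the following bounds.

| $\chi$ | $h^+$ | $t_0$ | $t_1$ | $L(h^+)$ |
|---|---|---|---|---|
| 19 | $16.40\ldots$ | $<4$ | $<11.1$ | $>16.44$ |
| 20 | $16.27\ldots$ | $>3.5$ | $>11.3$ | $<16.21$ |

Thus $\zeta(19)>0>\zeta(20)$. Let $\chi_*=\sup\{\chi\in[19,20]:\zeta(\chi)>0\}$. By analyticity, $\zeta$ is asymptotic to a positive multiple of $r^i$ for some integer $i\ge1$, where $r=\chi_*-\chi\downarrow0$.

With $c=L^{-1}(h^+)$, conditions (G1)–(G3) follow. From now on $r>0$ is small.

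A sleep that starts at $t_g$ lowers $x$ by at most $0.7\times23.2/19<1$ before $t=14.7$. It therefore ends at a time $t_3>t_b$. Since $f>0$ on $[14,24]$, it ends transversally and before $t=17$.

For $y\ge h^+$ close to $h^+$, let $R(y)$ be the label after the second sleep of a solution that enters it with label $y$. The minimum of $\ell^+$ is non-degenerate, so $R$ is analytic in $\sqrt{y-h^+}$ and $\chi$. Also $h^-\le R(y)<h^+$, with $R(y)$ bounded away from $h^+$, so there is no third sleep.

The daily map on $[h^-,h^+]$ is therefore

$$P=L\ \text{ on }[h^-,c),\qquad P=R\circ L\ \text{ on }[c,h^+].$$

### D.2 Confinement of all solutions

Two-process solutions satisfy $\chi\dot H=\mu q-H$ with $0\le q\le1$, where $q=1$ if $x<14.5$ and $q=0$ if $x>15.5$. By Lemma 5(a), so do all limits of PR solutions.

For any such function, $x\le15.5$ after a bounded time. The label is non-increasing during each day, so its value at $t_g$ then gives $H(24)\le h^+$.

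The label is constant while it lies below $\ell^-(t)$. Hence

$$H(24)\ge\min\{h^-,\ \mu-(\mu-H(0))e^{-24/\chi}\}.$$

After a bounded number $n_0$ of days, every entry of the record therefore lies in $[h^-,h^+]$. At these times $x<14.5$, so the state is awake.

From an entry $h\ne c$, a limit of PR solutions follows $P$. From $h=c$, it reaches the grazing point, and afterwards it lies on or above the sleep solution from that point. Its label at $t_3$ is thus at least $\ell^-(t_3)=R(h^+)$. Since $t_3>t_b$, we have $\ell^-\ge R(h^+)$ on $[t_3,24]$, so the label cannot fall below this value.

After day $n_0$, consecutive entries of a limit record consequently lie in the compact set

$$\Gamma=\operatorname{graph}P\ \cup\ \bigl(\{c\}\times[R(h^+),h^+]\bigr).$$

### D.3 The attracting cycle

The contraction $L$ has a fixed point $h^\circ\in J$, with $h^\circ-h^+\asymp\zeta$ and multiplier $\lambda\in(0,1)$. Koenigs' theorem [24] states that an analytic map is analytically conjugate to its linear part near such a fixed point, with analytic dependence on parameters.

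Extending the conjugacy by iteration gives a function $\psi$ on $J$ with $\psi'<0$, $\psi(h^\circ)=0$ and $\psi\circ L=\lambda\psi$. For $h<h^\circ$, put

$$d(h)=\frac{\log(\psi(h)/\psi(h^+))}{\log(1/\lambda)},\qquad d_0=d(R(h^+)).$$

Then $d(h^+)=0$, $d(c)=1$ and $d\circ L=d-1$. For $h\in[c,h^+]$ we have $d(P(h))=d_0+O(\zeta^{1/2})$.

Let $X$ consist of those $\chi$, sufficiently close to $\chi_*$, for which

$$\operatorname{dist}(d_0,\mathbb Z)>\zeta^{1/4},$$

and put $p=\lceil d_0\rceil$. We have $d_0\to\infty$ and $|\partial d_0/\partial r|\asymp1/r$. An integer value taken at $r$ thus excludes a set of length $O(r\zeta^{1/4})$, and these values of $r$ decrease geometrically. So $X$ has density one, and every large $p$ occurs on an interval.

Let $\chi\in X$. Every orbit enters $[c,h^+]$. It next returns there after exactly $p$ days, landing in the interior of

$$J'=\{\tfrac12\zeta^{1/4}\le d\le1-\tfrac12\zeta^{1/4}\}.$$

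On $J'$, the quantity $L(h)-h^+$ is at least a constant times $\zeta^{5/4}$. Therefore $R'(L(h))=O(\zeta^{-5/8})$. In the coordinate $d$, the return map has derivative $O(\zeta\cdot\zeta^{-5/8})$, so it is a contraction of $J'$.

All orbits in $[h^-,h^+]$ converge uniformly to the resulting cycle. This proves part (a).

### D.4 The exact entropy

The points $c_j=L^{-j}(c)$ have $d(c_j)=j+1$. Thus $c_j>R(h^+)$ for $j\le p-2$, whereas $d(c_j)>d_0$ for larger $j$.

For the lower bound, apply Steps 3 and 4 of Appendix C with $N=p-1$ and $W=W(\theta_S-\frac12,\frac12)$. The right end of $I_0$ is sent close to $R(h^+)$, which is below all the intervals. Step 1 is replaced by Lemma 5(a), because $H(24)\in J$ implies $D(24)<D^-$. This gives all periods and $\mathcal E_\delta\ge\log\beta_{p-1}$ for small $\delta$.

For the upper bound, fix any $\delta>0$ and then a sufficiently small $\gamma>0$. For small $\epsilon$, all consecutive entries of PR records after day $n_0$ lie within $\gamma$ of $\Gamma$. This follows from D.2 by compactness and the invariance of $K$.

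Call a day *critical* if its entry is within $\gamma$ of $c$. Three observations describe the records.

1. After a non-critical entry above $c$, the record returns to $J'$ every $p$ days and has no further critical day. After a bounded time it stays within $\delta/2$ of the cycle.
2. A non-critical entry below $c$ is followed by a decrease of $1+O(\gamma)$ in $d$. Runs of such entries therefore have bounded length.
3. If successive critical days are $j$ days apart, the entries are within $O(\gamma)$ of $c_0,c_{j-1},\dots,c_0$. The second entry is at least $R(h^+)-O(\gamma)$, which forces $j\le p-1$.

Apart from two stretches of bounded length, a record is therefore determined to within $\delta/2$ by its gaps between critical days and its final phase on the cycle. The number of sequences of gaps in $\{1,\dots,p-1\}$ with sum at most $n$ is $O(\beta_{p-1}^n)$. Hence $\mathcal E_\delta\le\log\beta_{p-1}$. ∎

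## Appendix E. The published sigmoid

We prove Theorem 3.

**The folds.** In terms of $q=Q(v)$,

$$-g'(v)=3.78\,Q'(1.3-1.8q)\,\frac{q(1-q/100)}{3}.$$

This function is strictly log-concave on $0<q<100$ and vanishes at both ends. It exceeds $1.05$ at $q=0.8$. So $\Phi'$ has exactly two zeros, both simple, with $\Phi''(v^+)<0$ and $Q(v^+)<0.8$.

Writing $m^+=m_w(D^+)$, we obtain

$$14.4<4.4\,Q(-0.14)<m^+\le m_w<4.4\,Q(1.3)<23.$$

**The grazing cycle.** With $f$ as in Appendix D, wake solutions satisfy

$$\chi\dot D=m_w(D)-D-A_v-f(t).$$

The daily map of this equation is a monotone contraction, so there is a unique periodic wake solution. It has $m^+\le H<23$. Its drive $D$ is continuous and strictly decreasing in $A_v$.

Let $A_*$ be the value at which $\max D=D^+$, and let $H_*$ be the corresponding solution. Then

$$m^++a\le D^++A_*<25.9.\tag{8}$$

Put $b(t)=m^+-D^+-A_v-f(t)$. For $\chi\ge15$ the amplitude of $f$ exceeds $11.7$, so $\max b>0$ at $r=0$.

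Along $H_*$ we have $\chi\dot D\ge b$, with equality at a contact with $D^+$. Hence $b$ vanishes at a contact and cannot be positive immediately afterwards. Since $b$ is a sinusoid plus a constant, there is exactly one contact $t_g$ each day, and $\dot b(t_g)<0$. As $\dot b(0)>0$, we have $t_g\in(0,24)$. This proves (G1).

**The saddle.** Put $D=\Phi(v)$. In $v<v^+$, the wake solutions are the orbits of the analytic system

$$t'=\chi\Phi'(v),\qquad v'=kg(v)-\Phi(v)-A_v-f(t).$$

This system has an equilibrium at $(t_g(r),v^+)$, where $t_g(r)$ continues the zero of $b$. Its Jacobian is

$$\begin{pmatrix}0&\chi\Phi''(v^+)\\ \dot b(t_g)&-k\end{pmatrix}.$$

The eigenvalues satisfy $\lambda_s<0<\lambda_u$ and $\lambda_s+\lambda_u=-k$. Define $\kappa=|\lambda_s|/\lambda_u>1$, evaluated at $r=0$.

Exactly one stable branch and one unstable branch lie in $v<v^+$ near the saddle. At $r=0$ they form the cycle $H_*$. Let $c(r)$ be the value of $H$ on the stable branch at $t=0$.

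Nearby solutions above this branch reach $D^+$ shortly before $t_g(r)$. There $b>0$, so they switch transversally. Solutions below the branch pass the saddle and stay below the unstable branch. Their daily map $L_r$ is strictly increasing, and it is continuous up to $c$ by Appendix B. This proves (G2).

If $L_r(c)\le c$, the periodic wake solution would start at or below $c$ and would satisfy $D\le D^+$. This is false for $r>0$, which proves (G3) and part (a).

The value $L_r(c)$ lies on the unstable branch. So $\eta(r)=L_r(c)-c$ is analytic, vanishes at $r=0$ and is positive for $r>0$. It is therefore comparable to a positive power of $r$.

**Wake durations.** For $r>0$, wake cannot last for ever, because the periodic wake solution crosses $D^+$. Sleep cannot last for ever either. It would lead to $H<m^+$, and then (8) gives $D\le D^+-2a+r<D^-$ at a circadian maximum.

After a transient, comparison gives $H\le H_*+o(1)$ as $r\to0$. Each sleep lasts at least a fixed time, because $D$ must fall from $D^+$ to $D^-$. Each wake episode thus starts a bounded distance below $H_*$, and this distance is bounded away from zero.

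During the episode, put $u_i=c-H(24i)$. Then

$$u_{i+1}=\Lambda(u_i)-\eta,\qquad \Lambda(u)=L_r(c)-L_r(c-u),$$

and sleep occurs on the first day with $u_i\le0$.

Straighten the invariant manifolds of the saddle. In a small neighbourhood, the two coordinates have logarithmic derivatives arbitrarily close to $\lambda_u$ and $\lambda_s$. Outside it, the transition maps are diffeomorphisms. Hence, for any $1<\kappa_1<\kappa<\kappa_2$,

$$2u^{\kappa_2}\le\Lambda(u)\le u^{\kappa_1}$$

for all small $u$ and $r$.

By continuity from $r=0$, the sequence $u_i$ enters this range after a bounded number of days, at a value bounded away from zero. Thereafter $u_{i+1}\le u_i^{\kappa_1}-\eta$. Also $u_{i+1}\ge u_i^{\kappa_2}$ for as long as $u_i^{\kappa_2}\ge\eta$.

Up to a bounded error, the number of days therefore lies between

$$\frac{\log\log(1/\eta)}{\log\kappa_2}\qquad\text{and}\qquad\frac{\log\log(1/\eta)}{\log\kappa_1}.$$

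Letting $\kappa_1,\kappa_2\to\kappa$ proves part (b).

**Two-process models.** Consider a Hölder continuous family, with positive $\mu,\chi_s,\chi_w$ and $H_0^+-H_0^-$ at $r=0$. Put $\xi(r)=\mu-\min H^+$.

If $\xi(0)>0$, wake episodes have bounded length. If $\xi(0)<0$, there is eventually no new sleep onset.

If $\xi(0)=0$, then $|\xi|\le Br^\alpha$ for some $B,\alpha>0$. After a transient, each sleep ends with $\mu-H\ge e_0$ for a fixed $e_0>0$. The next sleep cannot start until $\mu-H\le\xi$, which takes at least $\chi_w\log(e_0/(Br^\alpha))$ hours.

None of these cases agrees with (5) to within a constant factor. This proves part (c). ∎

## Appendix F. An example with a physiological time constant

We prove Proposition 4. Write $\theta=\theta_S$, $u=\mu-H$ and $q=Q(V_m)/Q_S$, and put

$$w=D^+-D=u-0.2+2.9(1+\cos\omega t).$$

Then $\tau\le1/360$, and

$$45\dot u=-u+21.35(1-q),\qquad 1-q=w+V-\theta+\tau\dot V.\tag{9}$$

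We may assume $|V|,|V_m|\le30$. Let

$$W=\{V\le\theta-0.01,\ V_m\ge\theta+0.01\}.$$

In $W$ we have $q=1$, and $W$ cannot be left while $w>0.01$. Every solution with $u(0)\ge0$ has $D<\theta-1$ on $[23,24]$, so it lies in $W$ at $t=24$. This replaces Step 1 of Appendix C.

Take the intervals $I_0=[0.18,0.29]$ and $I_1=[0.30,0.50]$ in the variable $u$, and start in $W$.

If $u(0)\ge0.29$, the wake solution has $w>0.01$ all day, as one checks separately for $t\le13$ and $t\ge13$. So $u(24)=e^{-24/45}u(0)$. The values $0.29$ and $0.30$ are sent below $0.18$, and $0.50$ is sent above $0.29$.

It remains to show that $u(0)=0.18$ gives $u(24)>0.5$. Let $w_0$ be the value of $w$ on the wake solution. It decreases on $[0,12]$, with

$$w_0(11)<0.04,\qquad 0.02<w_0(11.1)<0.021,\qquad w_0(11.9)<-0.06.$$

The solution therefore stays in $W$ until $t=11.1$, and $V(11.1)\ge\theta-0.05$.

Let $s$ be the first time at which $V=\theta+0.02$, and put $E=w-w_0\ge0$. On $[11.1,\min(s,12)]$, equation (9) gives

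$$\dot E\le0.475\,(0.041+E+\tau\dot V).$$

Gronwall's inequality yields $E<0.03$. If $s>12$, then $\tau\dot V\ge\theta+0.03-V$ on $[11.9,12]$. This interval has length at least $36\tau$, which forces $V(12)>\theta+0.02$. Hence $s\le12$.

During the next $\tau/10$ hours $w\le0.06$, so $V$ stays above $\theta+0.01$. In the same time $V_m$ falls from at most $1.51$ to below $\theta-0.01$. From then on $q=0$ for as long as $w<0.99$.

If $w$ reaches $0.99$ by $t=14$, then $u\ge0.8$ at that time. Otherwise $q=0$ on $[12.01,14]$, and $u(14)>0.9$. In both cases

$$u(24)\ge0.8\,e^{-13/45}>0.5.$$

The endpoint conditions of Step 3 therefore hold with $N=2$, and Step 4 completes the proof. ∎
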